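\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mm}{\mathfrak{m}}
\renewcommand{\v}{\boldsymbol{v}}
\renewcommand{\b}{\boldsymbol{b}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\btheta}{\boldsymbol{\theta}}
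\newcommand{\bvarphi}{\boldsymbol{\varphi}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Linear System Solving with Adversarial Errors:\\
list decoding near Cabay's bound in large characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In polynomial linear system solving with errors (PLSwE), the solution of an
$n\times n$ system $A(x)\y(x)=\b(x)$ over $\Fq$ has to be reconstructed from $L$
evaluations, up to $\tau$ of which are wrong. Without errors, a number $\LL$ of
evaluations given by Cabay's bound is enough. The known counts with errors are
$\LL+2\tau$ in the worst case [Kaltofen et al., 2017] and
$\LL+\tau+\lceil\tau/n\rceil$ for uniformly random errors [Guerrini et al., 2021].

We show that, for every fixed $\eps>0$, $(1+\eps)(\LL+\tau)$ evaluations suffice
to list decode \emph{arbitrary} errors in randomized polynomial time. The
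characteristic must be at least $L$, as it always is over a prime field. The
result holds for all systems and all evaluation points, and the list size is
polynomial in $L$, independently of $n$ and $q$. In general no such list exists
below $\LL+\tau$. The exponents depend only on $\eps$, but they come from a
compactness argument and are not explicit.

Over large enough fields, we deduce early termination algorithms which return
the solution itself, with high probability, after about $\LL/(1-\rho_E)$
evaluations at error rate $\rho_E$. They use no bound on the degrees. They need
either one reliable evaluation at a secret random point, or an honest majority
of nodes working at private random points.
\end{abstract}

\section{Introduction}

Let $A\in\Fq[x]^{n\times n}$ be nonsingular and let $\b\in\Fq[x]^n$. The solution
of $A\y=\b$ is a vector of rational functions $\y=\v/d$. A standard way to
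distribute its computation is to let each of $L$ nodes solve the system at one
point $\alpha_j$, and to let a master node interpolate the answers. When some
answers are wrong, the task of the master is known as \emph{polynomial linear
system solving with errors} (PLSwE) \cite{BK14,KPSW17,GLZ21}. Every evaluation
costs one linear system, so the main question is how small $L$ can be.

Suppose that $\deg\v<N$ and $\deg d<D$. Without errors,
\begin{equation}\label{eq:LND}
\LL(N,D)=\min\bigl\{N+D-1,\ \max\{\deg A+N,\ \deg\b+D\}\bigr\}
\end{equation}
evaluations are enough. The first term is the count for one rational function.
The second is due to Cabay \cite{Cab71} and uses the existence of the system. For
a generic system of degree $\delta$ the two terms are $2n\delta+1$ and
$(n+1)\delta+1$, so Cabay's bound saves almost half of the work when $n$ is large.

With $\tau$ arbitrary errors, Kaltofen, Pernet, Storjohann and Waddell
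\cite{KPSW17} recover $\y$ from $\LL(N,D)+2\tau$ evaluations. Guerrini, Lebreton
and Zappatore \cite{GLZ21} lower this to $\LL(N,D)+\tau+\lceil\tau/n\rceil$,
provided that every wrong answer is a uniformly random vector. This excludes a
fault which alters one coordinate, and it excludes nodes which collude. If the
wrong answers were marked, $\LL(N,D)+\tau$ evaluations would do. We ask whether
this count can be approached with no hypothesis on the errors, if the master may
first produce a short list of candidates.

For polynomial solutions ($D=1$) this amounts to list decoding Reed--Solomon
codes up to capacity. In large characteristic, that problem was solved in 2026 by
Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26}; see also
\cite{Jer26,HKS26}. Their \emph{hidden derivative} method interpolates one
differential equation satisfied by all candidates. Near Cabay's bound there are
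two obstacles to its use. It cannot be applied to one coordinate at a time,
because a coordinate has about $2n\delta$ degrees of freedom and only about
$(n+1)\delta$ values are correct. Applied to the whole vector, it gives one
equation in $n$ unknown functions, which leaves $n-1$ of them free.

Our first contribution (Theorem~\ref{thm:main}) answers the question. For every
fixed $\eps\in(0,1)$, in characteristic at least $L$, a list of $L^{O_\eps(1)}$
vectors containing $\y$ can be computed in randomized polynomial time as soon as
\begin{equation}\label{eq:new}
L\ \ge\ \frac{\LL(N,D)+\tau}{1-\eps}.
\end{equation}
The system, its size, the points and the errors are arbitrary. The main step is
to show that whenever the equations found so far leave $s\ge1$ functions free,
one more equation can be found. We describe the free functions by means of $s$
rows of the unknown matrix $A$. This is where Cabay's count replaces $N+D-1$.

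Our second contribution concerns early termination. At error rate $\rho_E<1/2$,
the algorithms of \cite{KPSW17,GLZ21} multiply the error-free count by about
$1/(1-2\rho_E)$ for arbitrary errors, and by $1/(1-(1+1/n)\rho_E)$ for random
ones. Over large enough fields we obtain the factor $1/(1-\rho_E-\eps)$, and
return a single vector which is correct with high probability, in two settings.
In the first, the master has one reliable evaluation at a secret random point,
and any rate $\rho_E<1-\eps$ is allowed. In the second, $\rho_E<1/2$, the points
are random, and the faulty nodes may collude but do not see the points of the
honest ones. At $\rho_E=0.45$, for instance, the factor against colluding nodes
drops from $10$ to less than $2$.

These results are asymptotic. Our proof gives no bound on the exponent of the
running time in terms of $\eps$, and the algorithms are not meant to be
practical. Also, for fixed $\eps$, the count \eqref{eq:new} improves on
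$\LL(N,D)+2\tau$ only when the error rate exceeds about $\eps$.

Section~\ref{sec:plswe} describes the problem, the earlier results and a lower
bound. Section~\ref{sec:bound} proves the new bound, and Section~\ref{sec:ET}
treats early termination.

\section{Polynomial Linear System Solving with Errors}\label{sec:plswe}

We write every $\y\in\Fq(x)^n$ in reduced form $\v/d$, with $d$ monic and
$\gcd(v_1,\dots,v_n,d)=1$. The degree of a vector or matrix is the largest degree
of an entry, and we put $\deg\v=0$ if $\y=0$. Let $\mu(\y)$ be the least
$\delta\ge0$ such that the $x^kv_i$, for $k<\delta$ and $i\le n$, span
$\Fq[x]/(d)$ over $\Fq$. We set
\[
\LL(\y):=\deg\v+\mu(\y)+1 .
\]
This number does not change under field extension. By Lemma~\ref{lem:cabay}
below, it is Cabay's count for the best system solved by $\y$.

\subsection{Error model}

A \emph{received word} $Y$ consists of $L\ge2$ distinct points $\alpha_j\in\Fq$
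and $L$ vectors $\y_j\in\Fq^n$. As in \cite{KPSW17,GLZ21}, the decoder works from
$Y$ and has no access to the entries of $A$ and $\b$. The \emph{agreement set} of
$\y$ is
\[
S(\y):=\{\,j\le L \mid \v(\alpha_j)=d(\alpha_j)\y_j\,\}.
\]
Since $\v/d$ is reduced, $d(\alpha_j)\neq0$ for $j\in S(\y)$. For the true
solution, the complement $E$ of $S(\y)$ is the set of errors. In particular, a
node placed at a pole counts as an error. We assume nothing about $E$ or about
the wrong values. The list to be computed is
\[
\CC_\eps(Y):=\{\,\y\in\Fq(x)^n \mid\ |S(\y)|\ge\LL(\y)+\eps L\,\}.
\]

\begin{lemma}\label{lem:cabay}
Let $\y=\v/d\in\Fq(x)^n$.
\begin{enumerate}
\item $\mu(\y)$ is the least degree of a nonsingular $A\in\Fq[x]^{n\times n}$ such
that $A\y$ is polynomial.
\item We have $\deg d<\LL(\y)$. Moreover $\LL(\y)\le\LL(N,D)$ for every system
solved by $\y$ and all $N>\deg\v$, $D>\deg d$.
\item Suppose $|S(\y)|\ge\LL(\y)$. If $\deg\bvarphi\le\deg\v$, $\deg\psi<\deg d$
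and $\bvarphi(\alpha_j)=\psi(\alpha_j)\y_j$ for all $j\in S(\y)$, then
$(\bvarphi,\psi)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map $\ba\mapsto\ba\v\bmod d$ sends row vectors onto $\Fq[x]/(d)$, and
$A\y$ is polynomial if and only if the rows of $A$ lie in its kernel. Given such
an $A$ of degree $\delta$, row reduce it and multiply its rows by powers of $x$
until they all have degree $\delta$. The leading matrix is then invertible. By
division, every row vector is congruent modulo the kernel to one of degree
$<\delta$, so $\mu(\y)\le\delta$. Conversely, expressing each $x^{\mu(\y)}v_i$ in
the spanning family gives a matrix $A=x^{\mu(\y)}I_n+(\text{lower terms})$.

(2) Take $A$ of degree $\mu(\y)$ and $\b=A\y$. If $\y\ne0$ then $\b\ne0$, and
$d\b=A\v$ gives $\deg d+\deg\b<\LL(\y)$. If $\y=0$ then $d=1$. The second claim
follows from (1), applied to the given matrix and to $dI_n$.

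(3) This is Cabay's argument. With the same $A$ and $\b$, the vector
$A\bvarphi-\psi\b$ has degree $<\LL(\y)$ and vanishes at $\alpha_j$ for
$j\in S(\y)$. Hence $\bvarphi=\psi\y$. So $d$ divides $\psi$, and $\psi=0$.
\end{proof}

By (2), the true solution lies in $\CC_\eps(Y)$ whenever $|E|\le\tau$ and
\eqref{eq:new} holds. By (3), an element of $\CC_\eps(Y)$ is recovered from
$S(\y)$, $\deg\v$ and $\deg d$ as the unique solution of a linear system. We
denote by $\mathtt{Erasure}(Y,S)$ the procedure which tries the at most $L^2$
pairs of degrees, and returns those unique solutions which lie in $\CC_\eps(Y)$.
It runs in time polynomial in $n$, $L$ and $\log q$.

\subsection{Previous results and a lower bound}

The methods of \cite{BK14,KPSW17,GLZ21} solve linear key equations of
Welch--Berlekamp type. For vectors of rational functions, their analysis has been
extended to multiplicities, poles, and mixtures of random and fixed errors
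\cite{AGL25}. When all errors are adversarial they remain unique decoders. One
can also list decode each coordinate with the rational version \cite{BHNW13} of
the Guruswami--Sudan algorithm \cite{GS99}. This needs about $\sqrt{L(N+D)}$
correct values.

The case $D=1$ of our main theorem is essentially known, through
\cite{BCPZZ26}, the field-independent list bound of Jeronimo \cite{Jer26}, and a
decoder of Dao, Kominers and Thaler running in time polynomial in $\log q$ (see
the account in \cite{YZ26}). Yuan and Zhu \cite{YZ26} extend hidden derivative
interpolation to polynomial vectors. They obtain one differential relation, and
derive from it an equation for one rational function. For $n=1$ a single equation
is all that is needed, and that case of our theorem is close to these works. The
new difficulty arises for $n\ge2$, with fewer than $N+D-1$ correct values.

The following count shows what one can hope for.

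\begin{proposition}\label{prop:lower}
Let $n,\delta\ge1$, $\LL=(n+1)\delta+1$, $L\ge\LL$ and $q\ge2L$. Fix $L$ distinct
points. Consider the solutions $\v/d$ of systems with $\deg A,\deg\b\le\delta$
and $\deg\v,\deg d\le n\delta$. If $L<\LL+\tau$, some received word is within
$\tau$ errors of at least $q^n/4$ of them. If $L<\LL+2\tau$ and $q^n>4$, some
received word is within $\tau$ errors of two of them.
\end{proposition}

\begin{proof}
At least half of the monic $d$ of degree $n\delta$ vanish at none of the points.
Fix one. The determinant of the $n\delta$ classes $x^kv_i\bmod d$, $k<\delta$,
has degree $n\delta$ in the coefficients of $\v$. It is nonzero for
$v_i=x^{(i-1)\delta}$, hence for at least half of the $\v$ of degree
$\le n\delta$. For those, $\v/d$ is reduced and $\mu(\v/d)\le\delta$, so $\v/d$
solves a system of the required degrees. We get at least
$q^{n\delta+n(n\delta+1)}/4=q^{n\LL}/4$ solutions. At least $q^n/4$ of them take
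the same values at the first $\LL-1$ points. In the first case at most $\tau$
points remain. In the second case, split the remaining points evenly between two
of these solutions.
\end{proof}

So below $\LL+2\tau$ one needs a list or some further hypothesis, and below
$\LL+\tau$ the list cannot be bounded in terms of $L$.

\section{New bound for PLSwE with arbitrary errors}\label{sec:bound}

From now on, $p$ is the characteristic of $\Fq$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are a constant $C$ and a randomized algorithm with
the following properties. Let $n\ge1$, and let $Y$ be a received word of length
$L\le p$. Then
\[
|\CC_\eps(Y)|\le L^C .
\]
Given $Y$ and $\gamma\in(0,1)$, the algorithm returns a subset of $\CC_\eps(Y)$,
which is all of $\CC_\eps(Y)$ with probability at least $1-\gamma$. Its expected
time is $O((nL\log q)^C\log(2/\gamma))$. In particular, if $|E|\le\tau$ and
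\eqref{eq:new} holds, the output contains the solution of the system with
probability at least $1-\gamma$.
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item For fixed $n$, every coordinate of every candidate satisfies one of
boundedly many differential equations computed from $Y$
(Sections~\ref{sec:equations}--\ref{sec:interp}).
\item For fixed $n$, these equations lead to a list of polynomial size
(Section~\ref{sec:solve}).
\item A random projection reduces $n$ to $O(1/\eps)$ (Section~\ref{sec:project}).
\end{enumerate}

\subsection{Differential equations for the candidates}\label{sec:equations}

Fix $n$ and $\eps$. Let $G=\prod_{j\le L}(x-\alpha_j)$. For $k\ge1$, let
$T_k\in\Fq[x]$ and $\bw_k\in\Fq[x]^n$ be the Hermite interpolants of degree $<kL$
given by
\[
T_k\equiv\alpha_j-x,\qquad \bw_k\equiv\y_j \pmod{(x-\alpha_j)^k}
\qquad(1\le j\le L).
\]
An \emph{expression} is a finite formula whose leaves are among $1$, $G$,
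$x^{\lfloor L/k\rfloor}$, $T_k$ and the entries of $\bw_k$, for $k\ge1$. The
allowed operations are:
\begin{itemize}
\item sum, difference, product, derivative and Euclidean quotient;
\item taking a B\'ezout cofactor returned by the extended Euclidean algorithm;
\item taking an entry of the row Popov form of a nonsingular square matrix.
\end{itemize}
An undefined operation returns $0$. Recall that the Popov form is obtained by
unimodular row operations in polynomial time, and that its row degrees add up to
the degree of the determinant \cite{MS03}.

On any $Y$, a fixed expression evaluates in polynomial time to a polynomial of
degree $O(L)$. Enumerate the expressions once and for all, and let $\PP_c(Y)$ be
the set of values of the first $c$ of them.

\begin{theorem}\label{thm:ode}
There is an integer $c=c(n,\eps)$ such that the following holds whenever
$c\le L\le p$. For every $\y\in\CC_\eps(Y)$ and every coordinate $y_i$ of $\y$,
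there are $r\le c$ and $Q\in\Fq[x][Z_0,\dots,Z_r]$, of degree at most $c$ in $Z$
and with all nonzero coefficients in $\PP_c(Y)$, such that
\[
Q\bigl(y_i,y_i',\dots,y_i^{(r)}\bigr)=0,\qquad
\frac{\partial Q}{\partial Z_r}\bigl(y_i,y_i',\dots,y_i^{(r)}\bigr)\ne0 .
\]
\end{theorem}

We argue by contradiction in an ultraproduct, a classical way of obtaining
uniform bounds \cite{DS84}. The proof ends in Section~\ref{sec:interp}.

Suppose that for each $c$ there is a counterexample, with its own field, length
$L_c\ge c$, received word, candidate and coordinate. Attach to the candidate the
polynomial $\Gamma=\prod_{j\in S(\y)}(x-\alpha_j)$, a system $A\y=\b$ with
$\deg A=\mu(\y)$, and a B\'ezout relation
\begin{equation}\label{eq:bezout}
\ba\v+a_0d=1 ,
\end{equation}
where $\ba$ is a row vector. All of these can be taken of degree at most $L_c$.

Fix a nonprincipal ultrafilter on the indices $c$. Limits and the words ``almost
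all'' refer to it. Let $\OO$ be the ring of sequences of polynomials $(f_c)$ with
$\deg f_c=O(L_c)$, where two sequences are identified if they agree for almost
all $c$. It is a domain with a derivation. It contains $\mathbb{Q}$, because the
characteristics tend to infinity. Let $\Omega$ be its fraction field. We keep the
names $G,\Gamma,A,\y,\dots$ for the corresponding sequences.

The normalized degree $h(f)=\lim\deg f_c/L_c$, with $h(0)=-\infty$, extends to
$\Omega$ and satisfies
\[
h(fg)=h(f)+h(g),\qquad h(f+g)\le\max\{h(f),h(g)\},\qquad h(f')\le h(f).
\]
It is nonnegative on $\OO\setminus\{0\}$, and $h(G)=1$. For a vector or matrix we
take the maximum over the entries. The definition of $\CC_\eps$ gives
\begin{equation}\label{eq:gap}
h(\Gamma)\ge\lambda+\eps,\qquad\text{where }\lambda:=h(A)+h(\v).
\end{equation}

Let $\OO_0\subset\OO$ consist of the sequences of values of single expressions,
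and let $K$ be its fraction field. One may think of $K$ as the field of
everything the decoder can compute. The ring $\OO_0$ contains $\mathbb{Q}$ and is
stable under derivation and exact division. It is a B\'ezout domain, so its
finitely generated torsion-free modules are free. Also
$\mathbb{Q}\subset h(K^*)$. The next lemma is Minkowski's theorem for polynomial
lattices, carried out inside $\OO_0$.

\begin{lemma}\label{lem:siegel}
Let $U\in K^{m\times m}$ have determinant $1$, let $H\in\OO_0^{m\times m'}$, and
let $M\ge1$ be an integer. Let $\beta_1,\dots,\beta_m$ be reals with
$\sum\beta_i>Mm'$. Then there is a nonzero row $\bu\in\OO_0^m$ such that
$\bu H\equiv0\pmod{G^M}$ and $h((\bu U)_i)\le\beta_i$ for all $i$.
\end{lemma}

\begin{proof}
Treat the columns of $H$ in turn. By invertible row operations over $\OO_0$,
cancel all entries of the current column except the first, and then multiply the
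first row by $G^M$. This produces $X\in\OO_0^{m\times m}$ with
$XH\equiv0\pmod{G^M}$ and $h(\det X)=Mm'$.

We may decrease the $\beta_i$ slightly to make them rational. Choose $\pi_i\in K$
with $h(\pi_i)=-\beta_i$, and a nonzero $f\in\OO_0$ such that
$X_1=fXU\operatorname{diag}(\pi_i)$ has entries in $\OO_0$. Let $VX_1$ be its
Popov form, taken for each $c$. Its entries lie in $\OO_0$, and so do those of
$V$, by exact division. The values of $h$ on the rows of $VX_1$ add up to
\[
h(\det X_1)=m\,h(f)+Mm'-\textstyle\sum\beta_i<m\,h(f).
\]
So one row has $h<h(f)$. Take for $\bu$ the corresponding row of $VX$.
\end{proof}

The offending coordinate $i$ is the same for almost all $c$. Its derivatives
$y_i,y_i',\dots$ are algebraically independent over $K$. Otherwise, take the
first one which is algebraic over the field generated over $K$ by the previous
ones, and clear denominators in its minimal polynomial. Since $K$ has
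characteristic $0$, this gives a polynomial $Q$ over $\OO_0$ with the two
properties in Theorem~\ref{thm:ode}. These would hold for almost all $c$, against
the choice of the counterexamples. In particular $\y\ne0$ and $\lambda\ge0$.

Put $K_l=K(\y,\y',\dots,\y^{(l)})$, and for $l\ge1$ let $s_l$ be the transcendence
degree of $K_l$ over $K_{l-1}$. Choose a transcendence basis among the entries of
$\y^{(l)}$, and take the minimal polynomials of the other entries. After clearing
denominators we get $n-s_l$ differential polynomials over $K$, of order at most
$l$, which vanish at $\y$. Their Jacobian matrix with respect to $\y^{(l)}$ has
rank $n-s_l$ at $\y$. Differentiating them shows that $s_{l+1}\le s_l$. So there
is $r_0\ge1$ such that $s_l$ has a constant value $s$ for $l\ge r_0$
(cf.\ \cite{Kol73}). By the previous paragraph,
\[
s\ge1 .
\]
We denote by $P_1,\dots,P_{n-s}$ the equations obtained for $l=r_0$, and by
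$J\in K_{r_0}^{(n-s)\times n}$ their Jacobian matrix. For $l>r_0$,
differentiating them $l-r_0$ times gives
\begin{equation}\label{eq:jac}
J\y^{(l)}+(\text{polynomials over $K$ in }\y,\dots,\y^{(l-1)})=0 .
\end{equation}

\subsection{Coordinates given by the linear system}\label{sec:coords}

We now look for coordinates on the $s$ free functions which are polynomials, and
which have normalized degree at most $\lambda$ up to a triangular change of
variables. Define $\btheta_l=(\theta_{i,l})_{i\le n}$ by
\begin{equation}\label{eq:theta}
\sum_{l\ge1}\btheta_l\,t^l=
\frac{A(x)\,\v(x+t)-\b(x)\,d(x+t)}{\ba(x)\,\v(x+t)+a_0(x)\,d(x+t)} .
\end{equation}
At $t=0$ the numerator vanishes and the denominator is $1$, so
$\btheta_l\in\OO^n$. Put $\y_{[l]}=\y^{(l)}/l!$. With
$\tilde\y=\y(x+t)-\y(x)$, the right-hand side of \eqref{eq:theta} equals
$dA\tilde\y/(1+d\ba\tilde\y)$, by \eqref{eq:bezout}. Therefore
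\begin{equation}\label{eq:rec}
\btheta_l+\sum_{j=1}^{l-1}\bigl(d\,\ba\,\y_{[l-j]}\bigr)\btheta_j=dA\,\y_{[l]},
\qquad\text{and}\qquad h\bigl(dA\,\y_{[l]}\bigr)\le\lambda .
\end{equation}

Since $A$ is nonsingular, there is a set $I$ of $s$ row indices such that the
$n\times n$ matrix
\[
B=\begin{pmatrix}(dA)_I\\ J\end{pmatrix}
\]
is invertible. Choose a nonzero multiple $g\in\OO$ of $d$ such that $gB^{-1}$ has
entries in $\OO$. Choose an integer $\iota\ge h(g)+1$, and perform the Euclidean
division
\begin{equation}\label{eq:div}
x^{\iota L}=g\,g_1+g_2,\qquad h(g_1)\le\iota,\quad h(g_2)\le\iota-1 .
\end{equation}
Let $F_l$ be the field generated over $K_l$ by the entries of
\begin{equation}\label{eq:aux}
A,\ \b,\ \ba,\ a_0,\ \v,\ d,\ g,\ g_1,\ g_2 .
\end{equation}
By \eqref{eq:jac}, \eqref{eq:rec} and the invertibility of $B$, we have
$F_l=F_{l-1}(\theta_{i,l}:i\in I)$ for $l>r_0$. So from then on the transcendence
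degree of $F_l$ over $K$ grows by at most $s$ at each step. It is at least $sl$,
as $F_l\supset K_l$. Hence there is $r\ge r_0$ after which it grows by exactly
$s$. In other words,
\begin{equation}\label{eq:free}
\text{the }\theta_{i,l}\quad(i\in I,\ l>r)\quad
\text{are algebraically independent over }F_r .
\end{equation}

Let $\xi$ be the finite family of elements of $\OO\cap F_r$ formed by the entries
of \eqref{eq:aux}, of $gB^{-1}$, of $g^{l+1}\y^{(l)}$ for $0\le l\le r$, and of
$\btheta_l$ for $1\le l\le r$. Put
\[
\omega_l=0\quad(l\le r),\qquad \omega_l=l-r-\tfrac12\quad(l>r).
\]
Give each member of $\xi$ a weight $\eta>0$, and give the variable $\theta_{i,l}$
in \eqref{eq:free} the weight $\omega_l$. For real $\omega$, let
$R_\omega\subset\Omega$ be the $K$-span of the monomials of weight at most
$\omega$ in all these elements.

\begin{lemma}\label{lem:correct}
There is $\eta\in(0,\frac14]$ with the following property. For all $i\in I$ and
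$l>r$, there is $\rho_{i,l}\in R_{\omega_l-1/4}$ such that
$\hat\theta_{i,l}:=\theta_{i,l}+\rho_{i,l}$ satisfies
$h(\hat\theta_{i,l})\le\lambda$.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:rec} would be a suitable correction, except that it has
denominators and involves all the coordinates of $\y$. We will approximate it at
$x=\infty$ by an element of small weight.

Call $f$ \emph{$\omega$-admissible} if $f\in R_{\omega'}$ for some $\omega'$ with
$\omega'+\eta\,h(f)\le\omega$. Let $\cA_\omega$ be the closure in $\Omega$, for
the absolute value $\exp h$, of the set of finite sums of $\omega$-admissible
elements. The $\cA_\omega$ are $\mathbb{Q}$-vector spaces which increase with
$\omega$, and $\cA_\omega\cA_{\omega'}\subset\cA_{\omega+\omega'}$. Moreover,
\begin{equation}\label{eq:approx}
\text{for each }f\in\cA_\omega\text{ there is }\rho\in R_\omega\cap\cA_\omega
\text{ with }h(f-\rho)<0 .
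\end{equation}
To see this, take a sum of $\omega$-admissible elements whose difference with $f$
has $h<0$, and drop its terms with $h<0$. The remaining terms lie in $R_\omega$.

By \eqref{eq:div}, $g_2/x^{\iota L}$ is $0$-admissible with $h\le-1$, and
$g_1/x^{\iota L}$ is $\eta$-admissible. Hence
\[
\frac1g=\frac{g_1}{x^{\iota L}}\sum_{j\ge0}\Bigl(\frac{g_2}{x^{\iota L}}\Bigr)^j
\in\cA_\eta .
\]
So each element of $K[\xi,1/g]$ lies in $\cA_{C_0\eta}$ for some $C_0$ which does
not depend on $\eta$. Choose one such $C_0\ge\max\{1,\lambda\}$ valid for the
entries of $B^{-1}$, of $d\ba$, and of $\y^{(l)}$ and $\btheta_l$ for $l\le r$.
Take it valid also for all derivatives of the coefficients of the $P_j$. This is
possible because they lie in $K$ and have bounded $h$. Let $\Delta\ge2$ bound the
degrees of the $P_j$, and fix $\eta$ such that $(2\Delta+1)C_0\eta\le\frac14$.

We show by induction on $l$ that the entries of $\y^{(l)}$ and the $\theta_{i,l}$,
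$i\in I$, lie in $\cA_{\omega_l+2C_0\eta}$. The $\rho_{i,l}$ are built along the
way. The claim holds for $l\le r$. For $l>r$, equations \eqref{eq:rec} and
\eqref{eq:jac} read
\begin{equation}\label{eq:B}
B\,\y_{[l]}=\begin{pmatrix}(\theta_{i,l}+f_i)_{i\in I}\\ \bff^*\end{pmatrix}.
\end{equation}
Here each $f_i$ and each entry of $\bff^*$ is a sum of products. Each product has
a coefficient in $\cA_{C_0\eta}$ and at most $\Delta$ further factors. These are
entries of $\y^{(l_j)}$, or elements $\theta_{i,l_j}$ with $i\in I$, whose orders
satisfy
\[
l_j<l,\qquad \sum_j\max\{l_j-r_0,0\}\le l-r_0 .
\]
For $\bff^*$ this holds because each of the $l-r_0$ differentiations raises the
order of at most one factor by one.

We claim that $\sum_j\omega_{l_j}\le\omega_l-\frac12$. If no $l_j$ exceeds $r$,
the sum is $0$. If exactly one does, the sum is at most $\omega_l-1$. If $u\ge2$
of them do, it is at most $l-r_0-u(r-r_0)-u/2\le l-r-1$. This proves the claim.
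By the induction hypothesis and the choice of $\eta$, the $f_i$ and the entries
of $\bff^*$ therefore lie in $\cA_{\omega_l-1/4}$.

Let $\rho_{i,l}$ approximate $f_i$ as in \eqref{eq:approx}. Then
$\hat\theta_{i,l}=(dA\y_{[l]})_i-(f_i-\rho_{i,l})$ has $h\le\lambda$, as required.
It also lies in $R_{\omega_l}$, so it is $(\omega_l+C_0\eta)$-admissible. Thus
$\theta_{i,l}=\hat\theta_{i,l}-\rho_{i,l}$ lies in $\cA_{\omega_l+C_0\eta}$, and
so does every entry of the right-hand side of \eqref{eq:B}. Multiplying by
$B^{-1}$ completes the induction.
\end{proof}

Next we express the agreement with $Y$. The following congruence is a version of
the reverse Taylor expansion of \cite{BCPZZ26}. What matters here is that its
$i$th row involves no $\theta_{i',l}$ with $i'\ne i$.

\begin{lemma}\label{lem:taylor}
Let $k\ge2$, $T=T_k$, $\bw=\bw_k$ and $\sigma=1-d(\ba\bw+a_0)$. Then $\Gamma$
divides $T$ and $\sigma$, and
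\[
\sum_{l=1}^{r+k}\btheta_l\,T^l\equiv d\,(A\bw-\b)\sum_{j<k}\sigma^j
\pmod{\Gamma^k}.
\]
\end{lemma}

\begin{proof}
We work in one instance, at a point $\alpha_j$ with $j\in S(\y)$. By
\eqref{eq:bezout} we have $\sigma=\ba(\v-d\bw)$, so $\sigma$ and $T$ vanish at
$\alpha_j$. Substitute $t=\alpha_j-x$ in \eqref{eq:theta}. In
$\Fq[[x-\alpha_j]]$ this gives
\[
\sum_{l\ge1}\btheta_l\,(\alpha_j-x)^l=\frac{A\y_j-\b}{\ba\y_j+a_0}
\equiv\frac{d\,(A\bw-\b)}{1-\sigma}\pmod{(x-\alpha_j)^k}.
\]
Now truncate both series.
\end{proof}

\subsection{Interpolation}\label{sec:interp}

\begin{proof}[End of the proof of Theorem~\ref{thm:ode}]
We construct a nonzero element of $\OO$ with more zeros than its degree allows.
The weighted monomial count is modelled on \cite{BCPZZ26,HKS26}. A similar
harmonic sum appears in the theory of jet differentials \cite{Dem11}.

By \eqref{eq:gap} we can fix a real number $s'$ such that
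\begin{equation}\label{eq:sprime}
0<s'<s,\qquad s'\,h(\Gamma)>s\lambda .
\end{equation}
Let $k\ge2$, and put $\zeta_i=G^{r+1}\theta_{i,r+1}$, of weight $\frac12$. We call
\emph{variables} the $sk$ elements $\zeta_i$ and $\theta_{i,l}$, for $i\in I$ and
$r+2\le l\le r+k$. Let $e$ be the transcendence degree of $K(\xi)$ over $K$. For
a large real $z$, put
\[
\nu=e+sk,\qquad W=(\nu+1)z,\qquad M=\lceil s'z\log k\rceil ,
\]
where $\log$ is the natural logarithm. Asymptotic notation refers to
$z\to\infty$ with $k$ fixed.

\medskip\noindent\emph{1) The monomials.}
Choose a set $\mathcal{B}$ of monomials in $\xi$ such that, for each $j$, those of
degree $\le j$ form a $K$-basis of the span of all monomials in $\xi$ of degree
$\le j$. Their number is eventually a polynomial in $j$ of degree $e$. Let $\MM$
be the set of products of weight $\le W$ of an element of $\mathcal{B}$ with a
monomial in the variables. It lies in $\OO$, and it is linearly independent over
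$K$ by \eqref{eq:free}. Let $m=m(W)$ be its size, and let $m_0(W)$ count its
elements in which no $\zeta_i$ occurs.

Adding a variable of weight $\omega$ turns a count asymptotic to $\kappa W^j$
into one asymptotic to $\kappa W^{j+1}/((j+1)\omega)$. So for some $\kappa>0$,
\begin{equation}\label{eq:count}
m_0(W)\sim\kappa\,W^{\nu-s},\qquad
m(W)\sim\frac{2^s\kappa\,W^{\nu}}{\nu(\nu-1)\cdots(\nu-s+1)} .
\end{equation}
The mean exponent over $\MM$ of a variable of weight $\omega$ is
$\sum_{j\ge1}m(W-j\omega)/m(W)\sim z/\omega$. The mean total weight is asymptotic
to $\nu W/(\nu+1)=\nu z$. Each of the $sk$ variables contributes $z+o(z)$ to it.
Hence the mean degree in $\xi$ is $(e/\eta+o(1))z$.

\medskip\noindent\emph{2) Their degrees.}
For $\mm\in\MM$, let $\hat\mm$ be obtained by replacing each variable
$\theta_{i,l}$ by $\hat\theta_{i,l}$, and each $\zeta_i$ by
$G^{r+1}\hat\theta_{i,r+1}$. Since $\rho_{i,l}$ has weight less than $\omega_l$, it
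involves only orders less than $l$. So $\hat\mm-\mm$ is a $K$-combination of
elements of $\MM$ of smaller weight than $\mm$. As column vectors we thus have
$(\mm)=U\cdot(\hat\mm)$, with $U\in K^{m\times m}$ unitriangular.

Let $\chi(\mm)$ be the sum of the following costs over the factors of $\mm$:
$h(\xi)$ for a member of $\xi$, $\lambda+r+1$ for a $\zeta_i$, and $\lambda$ for
any other variable. By Lemma~\ref{lem:correct}, $h(\hat\mm)\le\chi(\mm)$. Since
$\sum_{j=1}^k(j-\frac12)^{-1}\le\log k+3$, the mean $\bar\chi$ of $\chi$ over
$\MM$ satisfies
\begin{equation}\label{eq:mean}
\bar\chi\le\bigl(s\lambda\log k+C_1+o(1)\bigr)z ,
\end{equation}
where $C_1$ does not depend on $k$.

\medskip\noindent\emph{3) The vanishing conditions.}
We use the notation of Lemma~\ref{lem:taylor}. Each $\alpha_j$ is a simple root
of $T$, so $T/G$ is invertible modulo $G^k$. Hence there is $T^*\in\OO_0$ with
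$T^*T^{r+1}\equiv G^{r+1}\pmod{G^k}$. Multiplying the congruence of that lemma by
$T^*$, we get for $i\in I$
\begin{equation}\label{eq:zeta}
\zeta_i=Z_i+T^*\Bigl(d\,(A\bw-\b)_i\sum_{j<k}\sigma^j
-\sum_{\substack{1\le l\le r+k\\ l\ne r+1}}\theta_{i,l}\,T^l\Bigr),
\qquad Z_i\in\Gamma^k\OO .
\end{equation}
Here $T$ and $T^*$ lie in $\OO_0$, while $\sigma$ and $d(A\bw-\b)_i$ are
polynomials of degree at most $2$ in $\xi$ over $\OO_0$. As $\eta\le\frac14$, a
term in the parentheses which carries $T^l\sigma^j$ has weight at most
$\frac12+l+j$.

Substitute \eqref{eq:zeta} into $\mm\in\MM$ and expand. A term which carries
$Z^{\boldsymbol{k}}T^l\sigma^j$, with $\boldsymbol{k}\in\mathbb{N}^I$, is divisible
by $\Gamma^M$ if $k|\boldsymbol{k}|+l+j\ge M$. In any other term, the factor of
$Z^{\boldsymbol{k}}$ has weight at most $W+l+j\le W+M$. Therefore
\[
\mm\equiv\sum_{|\boldsymbol{k}|<M/k}Z^{\boldsymbol{k}}f_{\mm,\boldsymbol{k}}
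\pmod{\Gamma^M\OO},\qquad f_{\mm,\boldsymbol{k}}\in\mathcal{N}.
\]
Here $\mathcal{N}\subset\OO$ is the $\OO_0$-module generated by the monomials of
weight $\le W+M$ in $\xi$ and the variables other than the $\zeta_i$. It is
finitely generated and torsion-free, hence free, and its rank is $m_0(W+M)$.

Fix a basis of $\mathcal{N}$. Let $H\in\OO_0^{m\times m'}$ be the matrix whose row
$\mm$ lists the coordinates of all the $f_{\mm,\boldsymbol{k}}$. Since $\Gamma$
divides $G$, every $\bu\in\OO_0^m$ satisfies
\begin{equation}\label{eq:vanish}
\bu H\equiv0\pmod{G^M}\quad\Longrightarrow\quad
\sum_\mm u_\mm\mm\in\Gamma^M\OO .
\end{equation}
The number of columns is $m'\le(M/k+1)^s\,m_0(W+M)$. By \eqref{eq:count},
\[
\frac{m_0(W+M)}{m_0(W)}\to\Bigl(1+\frac{s'\log k}{\nu+1}\Bigr)^{\nu-s}\le k^{s'},
\qquad \frac{m_0(W)}{m(W)}\le\frac{1+o(1)}{z^s}.
\]
It follows that
\begin{equation}\label{eq:ratio}
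\frac{m'}{m}\le(s'\log k)^s\,k^{s'-s}+o(1).
\end{equation}

\medskip\noindent\emph{4) Conclusion.}
Apply Lemma~\ref{lem:siegel} with $\beta_\mm=\bar\chi-\chi(\mm)+Mm'/m+1$. These
numbers add up to $Mm'+m$. We obtain $\bu\ne0$, and
\[
f=\sum_\mm u_\mm\mm=\sum_\mm(\bu U)_\mm\,\hat\mm
\]
is nonzero because $\MM$ is linearly independent. By \eqref{eq:vanish} and the
bounds on $h((\bu U)_\mm)$,
\[
M\,h(\Gamma)\le h(f)\le\bar\chi+Mm'/m+1 .
\]
Divide by $z\log k$ and let $z\to\infty$. From \eqref{eq:mean} and
\eqref{eq:ratio} we get
\[
s'\,h(\Gamma)\le s\lambda+\frac{C_1}{\log k}+s'(s'\log k)^s\,k^{s'-s}.
\]
For large $k$ this contradicts \eqref{eq:sprime}.
\end{proof}

\subsection{Solving the equations}\label{sec:solve}

We return to a single received word. As in Kopparty's algorithm \cite{Kop15}, we
lift power series from their initial conditions. As in \cite{Jer26} and the work
of Dao, Kominers and Thaler, we use the agreement equations to avoid enumerating
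these conditions.

\begin{proposition}\label{prop:solve}
Fix $n$ and $\eps$, and let $c=c(n,\eps)$. There are a constant $C_2$ and a Las
Vegas algorithm with the following property. If $c\le L\le p$ and $q\ge C_2L$, it
returns $L^{O(1)}$ vectors, among which is every $\v/d\in\CC_\eps(Y)$ with
$\gcd(v_1,d)=1$. Its expected time is $(L\log q)^{O(1)}$. All constants depend
only on $n$ and $\eps$.
\end{proposition}

\begin{proof}
Let $\y=\v/d$ be such a candidate. We enumerate the boundedly many choices of
equations $Q_1,\dots,Q_n$ allowed by Theorem~\ref{thm:ode}, of orders
$r_1,\dots,r_n$. We also enumerate the degrees $\kappa=\deg\v$ and
$\delta=\deg d$, both less than $L$. Each rational function
$(\partial Q_i/\partial Z_{r_i})(y_i,y_i',\dots)$ is nonzero and has $O(L)$ zeros.
So among any $C_2L$ elements of $\Fq$ there is a point $\beta$ at which neither
$d$ nor any of these functions vanishes. We enumerate $\beta$ too, and assume
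from now on that all choices are right.

\emph{Lifting.} Write $y_i(\beta+t)=\sum_lz_{i,l}t^l$ and $r=r_i$. For $j\ge1$,
the coefficient of $t^j$ in the equation $Q_i=0$ reads
\[
(j+1)\cdots(j+r)\,\Psi_i\,z_{i,r+j}=\Phi_{i,j}.
\]
Here $\Psi_i$ is a polynomial of degree $<c$ in $z_{i,0},\dots,z_{i,r}$, nonzero
at the true values. Each monomial of $\Phi_{i,j}$ has at most $c$ factors
$z_{i,l}$, all with $l<r+j$, and the sum of $\max\{l-r,0\}$ over these factors is
at most $j$.

Take as \emph{parameters} $\bz$ the $z_{i,l}$ with $l\le2L$ and
$(l\bmod p)\le r_i$. Since $p\ge L$, their number $e$ is at most $3n(c+1)$. For
all other $l\le2L$ the integer factor above is invertible, so the recurrence
defines $z_{i,l}$ as a rational function of $\bz$. By induction,
$\Psi_i^{2j-1}z_{i,r+j}$ is a polynomial in $\bz$ of degree at most $c(2j-1)$.
Indeed, in a monomial of $\Phi_{i,j}$, the sum of $2(l-r)-1$ over the factors
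with $l>r$ is at most $2j-2$.

\emph{Reconstruction.} Seek a monic polynomial $d_{\bz}$ of degree $\delta$ in
$t$ such that $d_{\bz}\sum_lz_{1,l}t^l$ has no terms in
$t^{\kappa+1},\dots,t^{\kappa+\delta}$. At the true value $\bz^*$ of the
parameters, this square linear system is nonsingular. Indeed, a solution $\psi$
of the homogeneous system has degree $<\delta$ and satisfies
$\psi v_1\equiv\varphi d\pmod{t^{\kappa+\delta+1}}$ for some $\varphi$ of degree
$\le\kappa$. So $\psi v_1=\varphi d$, and $\psi=0$ because $\gcd(v_1,d)=1$.

Let $\v_{\bz}$ have entries $d_{\bz}\sum_lz_{i,l}t^l\bmod t^{\kappa+1}$. By
Cramer's rule, the coefficients of $(\v_{\bz},d_{\bz})$ are rational functions of
$\bz$ of degree $L^{O(1)}$, with denominators nonzero at $\bz^*$. With
$t=x-\beta$, the value of this pair at $\bz^*$ is $(\v,d)$.

\emph{Isolation.} The point $\bz^*$ satisfies the following equations:
\begin{enumerate}
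\item[(a)] $\v_{\bz}(\alpha_j)=d_{\bz}(\alpha_j)\y_j$ for $j\in S(\y)$;
\item[(b)] each parameter $z_{i,l}$ equals the coefficient of $t^l$ in the $i$th
entry of $\v_{\bz}/d_{\bz}$.
\end{enumerate}
Consider a tangent vector at $\bz^*$ killed by their differentials. By (a) and
Lemma~\ref{lem:cabay}(3), the derivative of $(\v_{\bz},d_{\bz})$ along it is zero.
By (b), the tangent vector itself is then zero. So $e$ of these scalar equations
have an invertible Jacobian matrix at $\bz^*$. We try all $e$-subsets of the
$nL+e$ equations obtained by letting $j$ range over $1,\dots,L$. After clearing
denominators, it remains to find the nonsingular common zeros of polynomials
$f_1,\dots,f_e$ in $e$ variables, of degree $\Delta\le L^{O(1)}$.

For this we use an argument of Wooley \cite{Woo96}. Let $z$ be one of the
parameters and put $H=((e+2)\Delta)^e+1$. There are $H^{e+1}$ products
$z^kf_1^{k_1}\cdots f_e^{k_e}$ with exponents $<H$. They lie in a space of
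dimension at most $((e+2)\Delta H)^e<H^{e+1}$. So linear algebra gives a relation
$\sum_{\boldsymbol{k}}g_{\boldsymbol{k}}(z)f^{\boldsymbol{k}}=0$, where the
$g_{\boldsymbol{k}}$ have degree $<H$ and are not all zero. Choose
$g_{\boldsymbol{k}}\ne0$ with $|\boldsymbol{k}|$ minimal. At a nonsingular common
zero the $f_j$ are local coordinates, so $g_{\boldsymbol{k}}(z)$ vanishes there.
Univariate root finding thus leaves fewer than $H^e$ possible values of $\bz^*$.
We output $\v_{\bz}/d_{\bz}$ at each of them where it is defined.
\end{proof}

\subsection{Reducing the size of the system}\label{sec:project}

Put $n_0=\lceil4/\eps\rceil+1$. For $\Pi\in\Fq^{n_0\times n}$, let $\Pi Y$ be the
received word with the same points and the values $\Pi\y_j$.

\begin{lemma}\label{lem:project}
Let $\y=\v/d\in\CC_\eps(Y)$ and $q\ge6L$, and let $\Pi$ be uniformly random. With
probability at least $\frac12$, all of the following hold: the first entry of
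$\Pi\v$ is coprime to $d$, the agreement set of $\Pi\y$ with $\Pi Y$ is $S(\y)$,
and $\Pi\y\in\CC_{\eps/2}(\Pi Y)$.
\end{lemma}

\begin{proof}
The vector $\v$ is nonzero at each root of $d$, and
$\v(\alpha_j)-d(\alpha_j)\y_j\ne0$ for $j\notin S(\y)$. So the first two
properties hold together with probability at least $1-2L/q$. Put $\delta=\mu(\y)$
and $k=\lfloor\deg d/(n_0-1)\rfloor\le\eps L/4$. It suffices to show that
$\mu(\Pi\y)\le\delta+2k$ with probability at least $1-L/q$. We may assume
$d\ne1$.

Work over the algebraic closure $\mathbb{F}$ of $\Fq$. Let $V$ be the span of the
$v_i$ in $\mathbb{F}[x]/(d)$. For $\bu\in V^{n_0}$, consider the linear map
\[
\Phi_{\bu}:\ \bigl(\mathbb{F}[x]_{<\delta+2k}\bigr)^{n_0}\to\mathbb{F}[x]/(d),
\qquad \bff\mapsto\textstyle\sum_if_iu_i .
\]
We claim that some $\Phi_{\bu}$ is onto. Then a minor of order $\deg d$ of
$\Phi_{\Pi\v}$ is a nonzero polynomial in $\Pi$ of degree at most $L$, and the
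Schwartz--Zippel lemma concludes.

Choose $\bu$ such that $\Phi_{\bu}$ has maximal rank. Then
$\Phi_{\bu'}(\ker\Phi_{\bu})\subset\operatorname{im}\Phi_{\bu}$ for every $\bu'$,
since otherwise $\Phi_{\bu+t\bu'}$ would have larger rank for generic $t$
(cf.\ \cite{Fla62}). Taking $\bu'$ with one nonzero entry, we find
\begin{equation}\label{eq:flanders}
fV\subset\operatorname{im}\Phi_{\bu}\quad
\text{for every entry $f$ of an element of }\ker\Phi_{\bu}.
\end{equation}

Let $N_j$ be the space of elements of $\ker\Phi_{\bu}$ of degree $\le j$. We have
$\dim N_k\ge n_0(k+1)-\deg d>k+1$. Suppose that all entries of all elements of
$N_k$ had a common root $\beta$. The kernel of multiplication by $x-\beta$ on
$\mathbb{F}[x]/(d)$ has dimension at most $1$. Dividing by $x-\beta$ would then
give $\dim N_j\le\dim N_{j-1}+1$ for $0\le j\le k$, and so $\dim N_k\le k+1$.

Hence the span of these entries contains two coprime polynomials $f_1,f_2$ of
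degree $\le k$. Every polynomial of degree $<\delta$ can be written
$g_1f_1+g_2f_2$ with $\deg g_1,\deg g_2<\delta+k$. Also
$gN_k\subset\ker\Phi_{\bu}$ whenever $\deg g<\delta+k$. By \eqref{eq:flanders},
the image of $\Phi_{\bu}$ contains $x^jV$ for all $j<\delta$. These spaces span
$\mathbb{F}[x]/(d)$, by the definition of $\delta$.
\end{proof}

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{a received word $Y$ of length $L\le p$, and $\gamma\in(0,1)$}
\Output{$\CC_\eps(Y)$, with probability at least $1-\gamma$}
\If{$L<c(n_0,\eps/2)$}{\KwRet the union of $\mathtt{Erasure}(Y,S)$ over all
$S\subset\{1,\dots,L\}$\;}
Extend $\Fq$, if needed, to a field with at least $\max\{6,C_2\}L$ elements\;
\For{$\lceil\log_2(L^C/\gamma)\rceil$ independent uniform matrices $\Pi$}{
Apply Proposition~\ref{prop:solve} to $\Pi Y$, with parameters $n_0$ and $\eps/2$\;
For each vector found, with agreement set $S$ in $\Pi Y$, run
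$\mathtt{Erasure}(Y,S)$\;}
\KwRet the outputs of $\mathtt{Erasure}$ which are defined over $\Fq$\;
\caption{$\mathtt{ListSolve}(Y,\gamma)$, for a fixed $\eps$.}\label{algo:list}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider Algorithm~\ref{algo:list}. If $L<c(n_0,\eps/2)$, the list has at most
$2^LL^2=O_\eps(1)$ elements, and all of them are found. Otherwise, note that
extending the field removes no candidate. One pass of the loop returns at most
$L^{O_\eps(1)}$ vectors. By Lemma~\ref{lem:project} and
Proposition~\ref{prop:solve}, it returns any given element of $\CC_\eps(Y)$ with
probability at least $\frac12$. Taking expectations gives $|\CC_\eps(Y)|\le L^C$
for a suitable $C$. After all the passes, some element is missing with
probability at most $\gamma$. Each pass takes expected polynomial time, with an
exponent depending only on $\eps$. Increasing $C$ gives the stated time bound.
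\end{proof}

\section{Early Termination Strategy}\label{sec:ET}

Algorithm~\ref{algo:list} uses none of $N$, $D$, $\tau$, $\deg A$ or $\deg\b$, so
the master can run it after each new answer. What remains is to recognize the
true solution in the list. By Proposition~\ref{prop:lower}, this cannot always be
done from the answers alone against nodes which know everything. We give two
hypotheses under which it can. Each comes with an acceptance test for
Algorithm~\ref{algo:ET}. In this section $\y=\v/d$ is the true solution, $Y_L$
consists of the first $L$ answers, $E(L)$ is the set of errors among them, and
$C$ is the constant of Theorem~\ref{thm:main}.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{a stream of pairs $(\alpha_j,\y_j)$, and a test $\mathtt{Accept}$}
\Output{the solution of the system, with high probability}
\For{$L=2,3,\dots$}{
\ForEach{$\hat\y=\hat\v/\hat d$ in $\mathtt{ListSolve}(Y_L,1/q)$}{
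\lIf{$\mathtt{Accept}(\hat\y)$}{\KwRet $\hat\y$}}}
\caption{Early termination for PLSwE with adversarial errors.}\label{algo:ET}
\end{algorithm}

\subsection{One reliable evaluation}

Suppose that the master knows the correct value $\y(\beta)$ at one uniformly
random $\beta\in\Fq$, and that the stream does not depend on $\beta$. The test
accepts $\hat\y$ if $\hat\v(\beta)=\hat d(\beta)\y(\beta)$. Pruning a list with
side information in this way is a known technique \cite{Gur03}, which has also
been used in coded computing \cite{SAMA21}.

\begin{theorem}\label{thm:ET1}
Fix any stream with distinct points, and let $L^s$ be the least $L\ge2$ such that
$L-|E(L)|\ge\LL(\y)+\eps L$. Suppose that $L^s$ exists and that $L^s\le p$. Then
Algorithm~\ref{algo:ET} returns $\y$ after at most $L^s$ answers, with
probability at least $1-3(L^s)^{C+2}/q$. If $|E(L)|\le\rho_EL$ for all $L$, with
$\rho_E<1-\eps$, then
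\[
L^s\le\Bigl\lceil\frac{\LL(\y)}{1-\rho_E-\eps}\Bigr\rceil .
\]
\end{theorem}

\begin{proof}
The lists $\CC_\eps(Y_L)$, for $L\le L^s$, do not depend on $\beta$. Together
they have at most $(L^s)^{C+1}$ elements. For such an element $\hat\y\ne\y$, the
vector $d\hat\v-\hat d\v$ is nonzero of degree at most $2L^s$. So $\hat\y$ is
accepted with probability at most $2L^s/q$. The point $\beta$ is a pole of $\y$
with probability at most $L^s/q$. Finally $\y\in\CC_\eps(Y_{L^s})$, and
$\mathtt{ListSolve}$ misses it with probability at most $1/q$. Adding these
bounds gives the first claim. The second follows from the definition of $L^s$.
\end{proof}

The stopping time depends only on the actual solution and on the actual number of
errors. The rate $\rho_E$ is not an input.

\subsection{Linear error bound with private points}

Now no node is known to be reliable. Instead, the master reveals to each node
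only its own point.

\begin{assumption}\label{ass:private}
The points $\alpha_j$ are independent and uniform in $\Fq$. The set of faulty
nodes is fixed in advance. For every $L$ it contains at most $\rho_EL$ of the
first $L$ nodes, where $\rho_E<\frac12$. The faulty answers may depend in any way
on $A$, on $\b$, on the points of all faulty nodes, and on random choices
independent of the points. An honest node returns $\y(\alpha_j)$, or $0$ if
$\alpha_j$ is a pole.
\end{assumption}

As in \cite{GLZ21}, this disregards rank drops of $A(\alpha_j)$. At step $L$, the
test accepts $\hat\y$ if
\begin{equation}\label{eq:accept}
L\ge3,\qquad |S(\hat\y)|>L/2,\qquad |S(\hat\y)|\ge\LL(\hat\y)+\eps L+1 .
\end{equation}

\begin{theorem}\label{thm:ET2}
Let $\eps<\frac12$, suppose that Assumption~\ref{ass:private} holds, and put
\[
L^*=\Bigl\lceil\frac{\LL(\y)+1}{1-\rho_E-\eps}\Bigr\rceil .
\]
If $L^*\le p$, then Algorithm~\ref{algo:ET} with the test \eqref{eq:accept}
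returns $\y$ after at most $L^*$ answers, with probability at least
$1-4(L^*)^{C+3}/q$.
\end{theorem}

\begin{proof}
Except with probability at most $\frac32(L^*)^2/q$, the first $L^*$ points are
distinct and none is a pole of $\y$. In that case $\y$ satisfies
\eqref{eq:accept} at step $L^*\ge3$, and $\mathtt{ListSolve}$ misses it with
probability at most $1/q$.

Suppose, still in that case, that some $\hat\y\ne\y$ is accepted at a step
$L\le L^*$. As $|S(\hat\y)|>L/2$, it agrees with an honest node $j\le L$. So
$d\hat\v-\hat d\v$ vanishes at $\alpha_j$. Let $Y_{L,j}$ be $Y_L$ with node $j$
removed. The last inequality in \eqref{eq:accept} gives
$\hat\y\in\CC_\eps(Y_{L,j})$.

Now fix $L$ and an honest $j$. By Assumption~\ref{ass:private}, $Y_{L,j}$ is
independent of $\alpha_j$. When its points are distinct, its list has at most
$L^C$ elements. For each element $\hat\y\ne\y$, the vector $d\hat\v-\hat d\v$ has
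at most $2L^*$ roots. So $\alpha_j$ is one of these roots with probability at
most $2(L^*)^{C+1}/q$. Summing over $L$ and $j$, a wrong candidate is accepted
with probability at most $2(L^*)^{C+3}/q$. Adding the three bounds proves the
theorem.
\end{proof}

\begin{thebibliography}{BCPZZ26}

\bibitem[AGL25]{AGL25}
M.~Abbondati, E.~Guerrini, and R.~Lebreton.
Simultaneous rational function codes: improved analysis beyond half the minimum
distance with multiplicities and poles. arXiv:2508.05284, 2025.

\bibitem[BCPZZ26]{BCPZZ26}
J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng.
Algorithmic list decoding of Reed--Solomon codes up to capacity.
arXiv:2609.08005, 2026.

\bibitem[BHNW13]{BHNW13}
P.~Beelen, T.~H{\o}holdt, J.~S.~R. Nielsen, and Y.~Wu.
On rational-interpolation based list-decoding and list-decoding binary Goppa
codes. \emph{IEEE Trans. Inf. Theory}, 59, 2013.

\bibitem[BK14]{BK14}
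B.~Boyer and E.~Kaltofen.
Numerical linear system solving with parametric entries by error correction.
In \emph{Proc. SNC'14}, pages 33--38, 2014.

\bibitem[Cab71]{Cab71}
S.~Cabay. Exact solution of linear equations. In \emph{Proc. SYMSAC'71}, 1971.

\bibitem[Dem11]{Dem11}
J.-P. Demailly.
Holomorphic Morse inequalities and the Green--Griffiths--Lang conjecture.
\emph{Pure Appl. Math. Q.}, 7, 2011.

\bibitem[DS84]{DS84}
L.~van den Dries and K.~Schmidt.
Bounds in the theory of polynomial rings over fields. A nonstandard approach.
\emph{Invent. Math.}, 76, 1984.

\bibitem[Fla62]{Fla62}
H.~Flanders. On spaces of linear transformations with bounded rank.
\emph{J. London Math. Soc.}, 37, 1962.

\bibitem[GLZ21]{GLZ21}
E.~Guerrini, R.~Lebreton, and I.~Zappatore.
Polynomial linear system solving with random errors: new bounds and early
termination technique. In \emph{Proc. ISSAC'21}, 2021. arXiv:2102.04182.

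\bibitem[GS99]{GS99}
V.~Guruswami and M.~Sudan.
Improved decoding of Reed--Solomon and algebraic-geometry codes.
\emph{IEEE Trans. Inf. Theory}, 45, 1999.

\bibitem[Gur03]{Gur03}
V.~Guruswami. List decoding with side information. In \emph{Proc. CCC'03}, 2003.

\bibitem[HKS26]{HKS26}
P.~Harsha, M.~Kumar, and R.~Saptharishi.
Reed--Solomon codes at capacity: algorithmic list-decoding and proximity gaps.
arXiv:2610.08610, 2026.

\bibitem[Jer26]{Jer26}
F.~G. Jeronimo.
Algorithmic list decoding at capacity and optimal proximity gaps for
Reed--Solomon codes. arXiv:2609.05870, 2026.

\bibitem[Kol73]{Kol73}
E.~R. Kolchin. \emph{Differential Algebra and Algebraic Groups}.
Academic Press, 1973.

\bibitem[Kop15]{Kop15}
S.~Kopparty. List-decoding multiplicity codes. \emph{Theory Comput.}, 11, 2015.

\bibitem[KPSW17]{KPSW17}
E.~Kaltofen, C.~Pernet, A.~Storjohann, and C.~Waddell.
Early termination in parametric linear system solving and rational function
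vector recovery with error correction. In \emph{Proc. ISSAC'17}, 2017.

\bibitem[MS03]{MS03}
T.~Mulders and A.~Storjohann. On lattice reduction for polynomial matrices.
\emph{J. Symbolic Comput.}, 35, 2003.

\bibitem[SAMA21]{SAMA21}
M.~Soleymani, R.~E. Ali, H.~Mahdavifar, and A.~S. Avestimehr.
List-decodable coded computing: breaking the adversarial toleration barrier.
arXiv:2101.11653, 2021.

\bibitem[Woo96]{Woo96}
T.~D. Wooley. A note on simultaneous congruences.
\emph{J. Number Theory}, 58, 1996.

\bibitem[YZ26]{YZ26}
C.~Yuan and R.~Zhu.
Explicit Reed--Solomon codes over prime fields of linear size for list decoding
up to capacity. arXiv:2612.20746, 2026.

\end{thebibliography}

\end{document}
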